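\documentclass[onecolumn,nofootinbib,aps,pre]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Wt}{\widetilde W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\bR}{\mathbf R}
\newcommand{\Pin}{P_{\rm in}}
\newcommand{\Pout}{P_{\rm out}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Extensive Chaos in Noisy Disordered Oscillator Networks\\ Survives Bounded Smooth Inputs and Low-Rank Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that large networks of phase oscillators with independent additive noise and fully asymmetric Gaussian couplings are extensively chaotic at every positive disorder strength, and that this chaos persists under inputs and feedback designed to remove it. The result covers every nonconstant analytic coupling function, every mean coupling, and frequencies sampled from any distribution. With probability tending to one, at least $cN$ directions expand at a rate at least $c>0$, where time tends to infinity at fixed size $N$. The bound holds simultaneously for all inputs obeying a fixed $C^2$ bound and all added coupling matrices of bounded operator norm and Frobenius norm at most $\varepsilon\sqrt N$, for some $\varepsilon>0$. These may be chosen with full knowledge of the random couplings, though not of the noise. Conversely, the entropy per oscillator is small when the whole coupling matrix has bounded operator norm and Frobenius norm small compared with $\sqrt N$. The instability comes from the circle: the flow of a driven oscillator has degree one, so its mean-square response cannot decay.
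\end{abstract}
\maketitle

\section{Introduction}

Phase models assign one angle to each member of a rhythmic population. For uniform all-to-all coupling their collective behavior is well understood and can often be reduced to a few ordinary differential equations~\cite{Kuramoto,OA,MPR}. Randomly coupled populations, introduced by Daido~\cite{Daido92}, are instead described by dynamical mean-field theory (DMFT)~\cite{SR,PE}. Reddy~\cite{Reddy} recently combined the two settings in a DMFT that keeps the geometry of the circle explicit. That model has a mean channel of strength $J_0$, a random channel of strength $g$, phase noise $D$, and a general coupling function, which may be computed from the phase response curve of a neuron.

Such a theory gives the statistics of one trajectory, but it does not say whether the trajectory is stable. Stability decides whether a network responds reproducibly to a repeated stimulus, and it is measured by the Lyapunov exponents for a fixed realization of the noise~\cite{LSY}. Simulations of the noiseless disordered Kuramoto model find chaos in most of its parameter space~\cite{LP}. Simulations of theta neurons find extensive chaos~\cite{MW} and, under noisy drive, both stable and chaotic regimes~\cite{LLS}.

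The usual guide to this question is the theory of random rate networks. There chaos begins at a positive coupling strength~\cite{SCS}. Noise and inputs raise the threshold~\cite{MSS,RAS,SGH}, and feedback of rank one can remove the chaos~\cite{SA,MO}. One might expect the same of oscillators, especially when a strong mean channel or a strong input locks every unit. We show that for $D>0$ and large $N$ oscillators behave differently. The results have three parts.

\emph{(i) There is no threshold in the disorder.}
For every $g>0$, every $J_0$, and every nonconstant analytic coupling function, a positive fraction of the Lyapunov exponents is bounded below by a positive constant. In particular, the effective critical scale of $g$ introduced in Ref.~\cite{Reddy} is not an onset of chaos. The exponents are those of the finite network at infinite time.

\emph{(ii) Inputs and low-rank feedback do not suppress the chaos.}
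One bound holds for all bounded smooth inputs and all bounded changes of the connectivity whose Frobenius norm is at most $\varepsilon\sqrt N$. This includes changes of rank up to a small multiple of $N$. The inputs and changes may depend arbitrarily on the random matrix, so they may be the outcome of training.

\emph{(iii) The Frobenius scale $\sqrt N$ is sharp.}
If a bounded coupling matrix has Frobenius norm $o(\sqrt N)$, the entropy is $o(N)$. The model of Ref.~\cite{Reddy} is therefore extensively chaotic exactly when its random channel is present.

The mechanism is simple. The flow of one driven oscillator is a diffeomorphism of the circle, so its derivative has average one over the initial phase. If most perturbations contract, a few must expand by a compensating amount. The mean-square response to a sustained perturbation thus grows without bound, and random couplings pass this mean square on to the other units. Most of the work lies in turning a statement about mean squares into the growth of volumes of dimension proportional to $N$, for all times.

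Section~\ref{sec:model} states the results, and Sec.~\ref{sec:tangent} collects estimates on the tangent dynamics. Section~\ref{sec:site} treats a single site. Section~\ref{sec:disorder} averages over the disorder and obtains growth over a finite time, which Sec.~\ref{sec:infinite} extends to infinite time. Section~\ref{sec:mean} treats the mean-channel limit. Sections~\ref{sec:scope} and~\ref{sec:discussion} cover examples, earlier work, and limitations.

\section{Model and Main Results}
\label{sec:model}

The phases $\theta_1,\dots,\theta_N\in S^1$ obey
\begin{equation}
\label{eq:model}
d\theta_j=\Big[\omega_j+F_j(t,\theta_j)+\sum_{k}W_{jk}\,\Gamma(\theta_j,\theta_k)\Big]dt+\sqrt{2D}\,dB_j,
\qquad W=K+g\Wt .
\end{equation}
The $B_j$ are independent Brownian motions, and the $\Wt_{jk}$ are independent $\mathcal N(0,1/N)$ variables. The model of Ref.~\cite{Reddy} has $\Gamma(x,y)=H(x-y)$, $F_j=I_j(t)$, and $K_{jk}=J_0/N$. We assume throughout:
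\begin{itemize}
\item[(H1)] $D>0$, $\Gamma$ is $C^\infty$ on the torus, and $\partial_x\partial_y^2\Gamma\neq0$ almost everywhere.
\item[(H2)] The frequencies are nonrandom, and $\sup_N N^{-1}\#\{j\le N:|\omega_j|>\Lambda\}\to0$ as $\Lambda\to\infty$.
\end{itemize}
The condition on $\Gamma$ holds for every nonconstant real-analytic $H$. Condition (H2) holds almost surely for an independent sample from any distribution, including the Lorentzian.

For an operator $X$ with singular values $s_1\ge s_2\ge\cdots$, write $\|X\|=s_1$ and
\begin{equation}
|X|_r=\Big(\frac1N\sum_i s_i^r\Big)^{1/r},\qquad \cS(X)=\frac1N\sum_i\log^+s_i .
\end{equation}
Fix an arbitrary $J<\infty$. We call $(K,F)$ \emph{$\varepsilon$-admissible} if
\begin{equation}
\|K\|\le J,\qquad |K|_2\le\varepsilon,\qquad \max_j\|F_j\|_{C^2([0,\infty)\times S^1)}\le J .
\end{equation}
Any $K$ with $\|K\|\le J$ and rank at most $(\varepsilon/J)^2N$ qualifies.

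Let $M(t,s)=\partial\theta(t)/\partial\theta(s)$ be the derivative of the flow at fixed noise. ``With high probability'' (w.h.p.) refers to $\Wt$ as $N\to\infty$. The symbols $\PP$ and $\E$, and the words ``almost surely,'' refer to the noise at fixed $\Wt$, $K$, $F$, and initial state.

\begin{theorem}
\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $g>0$ and $J<\infty$. There are $\varepsilon,c>0$, independent of $N$, such that w.h.p.\ the following holds. For every $\varepsilon$-admissible $(K,F)$ and every initial state, almost surely
\begin{equation}
\liminf_{t\to\infty}\frac1t\log s_{\lceil cN\rceil}\big(M(t,0)\big)\ge c .
\end{equation}
If $F$ does not depend on time, the Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_N$ satisfy $\lambda_{\lceil cN\rceil}\ge c$, and the Kolmogorov--Sinai entropy given the noise is at least $c^2N$.
\end{theorem}

\begin{theorem}
\label{thm:mean}
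Assume {\rm(H1)} and {\rm(H2)}, and let $g=0$ and $J<\infty$. For every $\eta>0$ there is $\varepsilon>0$ such that, for all large $N$, every $\varepsilon$-admissible $(K,F)$, and every initial state, $\limsup_{t\to\infty}\cS(M(t,0))/t\le\eta$ almost surely.
\end{theorem}

For time-independent $F$ the diffusion has a unique stationary law, and this law has a density. The limit of $\cS(M(t,0))/t$ is then $N^{-1}\sum_i\lambda_i^+$, which equals the entropy per oscillator by the formula of Ledrappier and Young~\cite{LY}. The last sentence of Theorem~\ref{thm:main} therefore follows from the first part.

\section{Tangent Dynamics and Singular Values}
\label{sec:tangent}

We work on the event $\|\Wt\|\le3$, which holds w.h.p.~\cite{Vershynin}. Unless indicated otherwise, constants $c,C$ depend only on $\Gamma,D,g,J$ and the rate in (H2).

\subsection{Local fields}

Expand $\Gamma(x,y)=\sum_{\alpha\ge1}e_\alpha(x)\gamma_\alpha(y)$ in the real Fourier basis, and put $p_\alpha=\alpha^{-5}e_\alpha$ and $q_\alpha=\alpha^5\gamma_\alpha$. Then $\Gamma(x,y)=p(x)\cdot q(y)$ with $p,q\in C^3(S^1;\ell^2)$. The local field at site $j$ is $z_j=\sum_kW_{jk}q(\theta_k)$. The matrix $M$ is the propagator of $\dot v=Av$, where
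\begin{equation}
\label{eq:A}
A_{jk}=a_j\delta_{jk}+W_{jk}\,p(\theta_j)\cdot q'(\theta_k),\qquad a_j=\partial_xF_j(t,\theta_j)+p'(\theta_j)\cdot z_j .
\end{equation}
The second term is $W\otimes1$ multiplied on both sides by bounded block-diagonal operators. Hence, in every configuration,
\begin{equation}
\label{eq:bounds}
\frac1N\sum_j|z_j|^2\le C,\qquad |A|_2\le C_0 .
\end{equation}
Let $\mathsf d(\theta,\theta')$ be the root-mean-square distance between two configurations. The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:lip}
\frac1N\sum_j|z_j(\theta)-z_j(\theta')|^2\le C\,\mathsf d(\theta,\theta')^2,\qquad |A(\theta)-A(\theta')|_1\le C\,\mathsf d(\theta,\theta') .
\end{equation}
There is no such bound on $\|A\|$, because individual fields can be large. By (H2) and~\eqref{eq:bounds}, the phases lifted to $\mathbb R$ satisfy
\begin{equation}
\label{eq:modulus}
\E\,\frac1N\sum_j\min\{1,|\theta_j(t)-\theta_j(s)|^2\}\to0\qquad\text{as }t-s\to0,
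\end{equation}
uniformly in $N$ and in all the data.

We use two standard facts about relative entropy. If two diffusions have the same initial state, noise $\sqrt{2D}\,dB$, and drifts $b,b'$, then $\Ent(\PP|\PP')=(4D)^{-1}\E\int|b-b'|^2dt$. For any two laws and any event $\mathcal A$,
\begin{equation}
\label{eq:ent}
\PP(\mathcal A)\le\frac{\Ent(\PP|\PP')+\log2}{\log(1/\PP'(\mathcal A))} .
\end{equation}

\subsection{Linear systems}

Recall the inequalities $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$ and $s_{i+j-1}(XY)\le s_i(X)s_j(Y)$. Also $\cS(XY)\le\cS(X)+\cS(Y)$, because $e^{N\cS(X)}$ is the largest factor by which $X$ expands a volume of any dimension.

\begin{lemma}
\label{lem:linear}
Let $M,M'$ be the propagators over $[0,T]$ of two $N\times N$ linear systems with $|A|_2,|A'|_2\le C_0$.

{\rm(a)} $M^{\pm1}$ expands $m$-dimensional volumes by at most $e^{C_0T\sqrt{mN}}$. In particular $\cS(M^{\pm1})\le C_0T$. If $\cS(M)\ge\kappa T$ and $C_0\sqrt{k/N}\le\kappa/2$, then $s_k(M)\ge e^{\kappa T/2}$.

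{\rm(b)} If $\int|A-A'|_1dt\le\beta$, then $\cS((M-M')/\beta)\le2C_0T+1$. If also $\beta$ is small enough in terms of $C_0T$, then $|\cS(M)-\cS(M')|\le1$.

{\rm(c)} The maps $v\mapsto M(\cdot,0)v\in L^2([0,T];\mathbb R^N)$ and $f\mapsto\int_0^TM(T,s)f(s)\,ds$ have $\cS\le(C_0+1)T+1$.
\end{lemma}

\begin{proof}
(a) The volume in a moving subspace with orthogonal projection $P$ has logarithmic derivative $\Tr PA$, and $|\Tr PA|\le\sqrt{mN}\,|A|_2$. For the last claim use $N\cS(M)\le C_0T\sqrt{kN}+N\log^+s_k$. The same computation shows, in any dimension, that
\begin{equation}
\label{eq:trace}
\cS(\text{propagator})\le\int|\text{coefficient matrix}|_1\,dt .
\end{equation}

(b) The system with matrix $\left(\begin{smallmatrix}A'&(A-A')/\beta\\0&A\end{smallmatrix}\right)$ has $(M-M')/\beta$ as a block of its propagator, so~\eqref{eq:trace} gives the first claim. It follows that the number $m$ of singular values of $M-M'$ above $\sqrt\beta$ is at most $2N(2C_0T+1)/\log(1/\beta)$. Since $s_{i+m}(M)\le s_i(M')+\sqrt\beta$, part (a) gives $\cS(M)\le\cS(M')+\sqrt\beta+C_0T\sqrt{m/N}$. The roles of $M$ and $M'$ are symmetric.

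(c) Put $M_t=M(t,0)$ and $G_t=1+M_t^TM_t+\int_0^tM_s^TM_s\,ds$. Since $M_tG_t^{-1}M_t^T\preceq1$,
\[
\frac d{dt}\log\det G_t=\Tr\big[M_tG_t^{-1}M_t^T(A+A^T+1)\big]\le N(2C_0+1).
\]
The first map has $2N\cS\le\log\det G_T$. The adjoint of the second map is the first map for the time-reversed transposed system.
\end{proof}

\section{Winding and the Single-Site Response}
\label{sec:site}

\subsection{Single-site dynamics}

Let $\cH=L^2([0,T];\ell^2)$. For a nonrandom field $z\in\cH$, consider
\begin{equation}
\label{eq:site}
d\theta=b(t,\theta)\,dt+\sqrt{2D}\,dB,\qquad b(t,x)=\omega+F(t,x)+p(x)\cdot z(t).
\end{equation}
The derivative of its flow is $\phi(t,s)=\exp\int_s^t\partial_xb(t',\theta_{t'})\,dt'$. The flow winds the circle once around itself. Hence, for every noise path,
\begin{equation}
\label{eq:degree}
\int_0^{2\pi}\phi(t,s)\,d\theta_s=2\pi .
\end{equation}
The linear response of the output $g\,q(\theta)$ to a change $f$ of the field is the operator on $\cH$ given by
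\begin{equation}
\label{eq:R}
(Rf)(t)=g\,q'(\theta_t)\int_0^t\phi(t,s)\,p(\theta_s)\cdot f(s)\,ds .
\end{equation}

Throughout this section $g>0$. Fix integers $L\ge4$ and $T\ge3L$, and consider integer pairs $(r,n)$ with $L<n<T$ and $n-L\le r<n$. A site is \emph{$(r,n)$-good} if
\begin{equation}
|\omega|\le\Lambda,\qquad \int_{r-1}^{r+1}|z|^2+\int_{n-1}^{n+1}|z|^2\le\Lambda,\qquad\int_r^n|z|\le\Lambda L .
\end{equation}
By (H2) and Markov's inequality we can fix $\Lambda$, independent of $L$ and $T$, with the following property. If the fields of $N$ sites obey~\eqref{eq:bounds}, then for each pair $(r,n)$ at least $3N/4$ sites are good.

\subsection{Test functions and prediction errors}

By (H1) there are $x_*,y_*$ such that $u=p'(x_*)$ and $w=q''(y_*)$ have $u\cdot w\ne0$. Let $I_n=[n,n+\tau]$. Let $\zeta_n(t)=\sin(\pi(t-n)/\tau)$ on $I_n$ and $\zeta_n=0$ elsewhere. Let $\mathcal C_n$ and $\mathcal C_n'$ be the sets of functions supported in $I_n$ that lie within uniform distance $\varrho$ of $\zeta_nu$ and $\zeta_nw$, respectively. Fix $\varrho>0$, independent of $\tau$, so small that
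\begin{equation}
\label{eq:pairing}
|\langle\chi,\chi'\rangle|\ge\tau|u\cdot w|/4\qquad(\chi\in\mathcal C_n,\ \chi'\in\mathcal C_n').
\end{equation}

Let $\Delta_n$ denote the change of a function of the path under $\theta\mapsto\theta+\beta\zeta_n$. Suppose that a good site stays within $\beta$ of $x_*$ during $I_r$ and within $\beta$ of $y_*$ during $I_n$. Inside either window $\phi=1+O(\sqrt\tau)$ for every path. By Taylor's formula, the two functions below differ from $\zeta_ru$ and $\zeta_nw$ by $O(\beta+\sqrt\tau/\beta)$. We fix $\beta$ and then $\tau\le1/4$ so small that
\begin{equation}
\label{eq:classes}
\beta^{-1}\Delta_r\big[\phi(r+\tau,s)\,p(\theta_s)\big]1_{I_r}(s)\in\mathcal C_r,\qquad
\beta^{-1}\Delta_n\big[\phi(t,n)\,q'(\theta_t)\big]1_{I_n}(t)\in\mathcal C_n' .
\end{equation}

Now let $V$ be any bounded, positive, invertible operator on $\cH$. It will be the covariance of a perturbing field. Put $\|\psi\|_V^2=\langle\psi,V\psi\rangle$, and let $E_t$ be the $V$-orthogonal projection onto the functions supported in $[0,t]$. Define
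\begin{equation}
\sigma_n=\inf_{\chi\in\mathcal C_n}\|(1-E_n)\chi\|_V .
\end{equation}
This is the error in predicting the field on $I_n$ from its past. It is positive, because~\eqref{eq:pairing} bounds $\|\chi\|$ from below. Choose $\chi_n\in\mathcal C_n$ such that $\psi_n=(1-E_n)\chi_n$ has $\|\psi_n\|_V\le2\sigma_n$. The function $\psi_n$ equals $\chi_n$ on $I_n$ and vanishes after $I_n$. Finally, put
\begin{equation}
X_{r,n}=(E_{r+\tau}-E_r)R^*\psi_n .
\end{equation}

\subsection{The response does not decay}

\begin{lemma}
\label{lem:winding}
There are $c_1>0$, independent of $L$, and $\bar\phi=\bar\phi(L)\ge1$ such that, for all $T$ and $V$, every $(r,n)$-good site satisfies
\begin{equation}
\E\,Y_{r,n}\ge c_1,\qquad\text{where}\quad Y_{r,n}=\min\big\{\|X_{r,n}\|_V^2/\sigma_r^2,\ \bar\phi^2\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta^{\mu\nu}=\theta+\beta(\mu\zeta_r+\nu\zeta_n)$ for $\mu,\nu\in\{0,1\}$. By Girsanov's theorem,
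\begin{equation}
\label{eq:shift}
\E\,Y_{r,n}(\theta)=\E\big[Y_{r,n}(\theta^{\mu\nu})\,\rho_r^\mu\rho_n^\nu\big].
\end{equation}
Here $\rho_m$ is the exponential martingale over $I_m$ with integrand $[b(t,\theta+\beta\zeta_m)-b(t,\theta)-\beta\dot\zeta_m]/\sqrt{2D}$, whose squared $L^2$ norm is at most $C$.

Let $\mathcal A_r$ be the event that $\theta$ stays within $\beta$ of $x_*$ on $I_r$ and $\rho_r\ge\rho_*$. Define $\mathcal A_n$ in the same way with $y_*$. Condition on the path up to time $m-\frac14$, where $m\in\{r,n\}$. Comparison with Brownian motion by Girsanov's theorem shows that the first requirement has probability at least some $2c$. By Chebyshev's inequality for $\log\rho_m$, the second fails with probability at most $c$ if $\rho_*\in(0,1)$ is small. Thus $\mathcal A_m$ has conditional probability at least $c$.

Next, the transition density from time $r+\tau$ to time $r+\frac12$ is bounded below by a constant. Indeed, by Jensen's inequality it is at least the free density times
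\[
\exp\E\Big[\frac1{2D}\int b\,d\theta-\frac1{4D}\int b^2dt\Big],
\]
where the mean is over a Brownian bridge from $x$ to $y$ with $|y-x|\le\pi$. For a bridge on $[0,t_1]$, Gaussian integration by parts gives $\E\int b\,d\theta=t_1^{-1}\int\E[(y-x)b-2Dt\,\partial_xb]\,dt$. This is bounded at a good site.

Combining the density bound with~\eqref{eq:degree}, the mean of $\phi(n-\frac14,r+\frac12)$ given the path up to time $r+\tau$ is at least $c$. Moreover $\phi_*:=\phi(n,r+\tau)\ge c\,\phi(n-\frac14,r+\frac12)$. Successive conditioning gives $\E[1_{\mathcal A}\phi_*]\ge c$ for $\mathcal A=\mathcal A_r\cap\mathcal A_n$. Hence
\begin{equation}
\label{eq:second}
\E[1_{\m A}\phi_*^2]\ge c^2 ,
\end{equation}
with $c$ independent of $L$. Goodness also gives $\phi_*\le\bar\phi:=e^{CL}$.

We have $(R^*\psi_n)(s)=g\,p(\theta_s)\int_s^{n+\tau}\phi(t,s)\,q'(\theta_t)\cdot\psi_n(t)\,dt$. Only terms with $s\le r+\tau$ and $t\in I_n$ depend on the path in both windows. Therefore
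\begin{equation}
\Delta_r\Delta_n(R^*\psi_n)(s)=g\,\phi_*\Big(\int_{I_n}\chi_n(t)\cdot\Delta_n[\phi(t,n)q'(\theta_t)]\,dt\Big)\,\Delta_r[\phi(r+\tau,s)p(\theta_s)]\,1_{s\le r+\tau}.
\end{equation}
The projection $E_{r+\tau}-E_r$ annihilates the part of this function before time $r$. On $\mathcal A$, Eqs.~\eqref{eq:pairing} and~\eqref{eq:classes} then give $\|\Delta_r\Delta_nX_{r,n}\|_V\ge c\,\phi_*\sigma_r$. So one of the four paths $\theta^{\mu\nu}$ has $Y_{r,n}\ge c\,\phi_*^2$. Sum~\eqref{eq:shift} over $\mu,\nu$ and apply~\eqref{eq:second}.
\end{proof}

\subsection{A determinant inequality}

Let $\Pin$ and $\Pout$ be the restrictions to the time intervals $[0,L+1]$ and $[T-L,T]$.

\begin{proposition}
\label{prop:det}
There are $L$ and $\kappa\in(0,1)$ such that the following holds for all large $T$. To each $V$ as above with $V\succeq\Pin$ and $\|\Pout V\Pout\|\le40T$, one can assign a finite-rank $U_V\succeq0$ with $\Tr U_VV\le T$ such that
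\begin{equation}
\label{eq:det}
\frac1N\sum_{j\in\mathcal R}\E\log\det(1+U_VR_jVR_j^*)-\Tr U_VV\ge\kappa T .
\end{equation}
Here $R_1,\dots,R_N$ are the responses of any systems~\eqref{eq:site} with frequencies $\omega_j$, admissible $F_j$, and fields obeying~\eqref{eq:bounds}, and $\mathcal R$ is any set of at least $3N/4$ sites.
\end{proposition}

\begin{proof}
Fix $L\ge\max\{4,50/c_1\}$. Let $\mathcal N$ be a residue class modulo $L+1$ in $\{L+1,\dots,T-1\}$, and put
\[
U=\frac1{L\bar\phi^2}\sum_{n\in\mathcal N}\frac{\psi_n\otimes\psi_n}{\sigma_n^2},\qquad\text{so that}\qquad\Tr UV\le\frac{4|\mathcal N|}{L\bar\phi^2}\le T .
\]
Then $\det(1+URVR^*)$ is the determinant of the identity plus the $V$-Gram matrix of the vectors $R^*\psi_n/(\sqrt L\,\bar\phi\,\sigma_n)$. For $m<n$ in $\mathcal N$, the function $R^*\psi_m$ is supported in $[0,n-L]$. The squared $V$-distance of $R^*\psi_n$ from such functions is at least $\sum_r\|X_{r,n}\|_V^2$, where $r$ runs from $n-L$ to $n-1$. Gram--Schmidt orthogonalization and concavity of the logarithm give
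\[
\log\det(1+URVR^*)\ge\sum_{n\in\mathcal N}\log\Big(1+\frac1L\sum_r\frac{Y_{r,n}}{\bar\phi^2}\frac{\sigma_r^2}{\sigma_n^2}\Big)
\ge\sum_{n\in\mathcal N}\frac1L\sum_r\frac{Y_{r,n}}{\bar\phi^2}\log\Big(1+\frac{\sigma_r^2}{\sigma_n^2}\Big).
\]
For each pair $(r,n)$, at least $N/2$ sites in $\mathcal R$ are good. Use Lemma~\ref{lem:winding}, the bound $1+x^2\ge2x$, and $\log2-8/(c_1L)\ge\frac12$. The left side of~\eqref{eq:det}, with this $U$, is then at least
\[
\frac{c_1}{2\bar\phi^2}\sum_{n\in\mathcal N}\Big[\frac12+\frac1L\sum_r\log\frac{\sigma_r}{\sigma_n}\Big].
\]
Summed over all residue classes, the logarithms telescope. What remains involves $\sigma_1,\dots,\sigma_L$ with positive weights and $\sigma_{T-L},\dots,\sigma_{T-1}$ with negative weights. By the hypotheses on $V$, the former are at least $c$ and the latter at most $C\sqrt T$. The brackets therefore sum to at least $(T-L-1)/2-CL\log T$. The best class, which depends only on $V$, defines $U_V$.
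\end{proof}

From now on $L$ and $\kappa$ are fixed.

\section{Disorder Average and Finite-Time Growth}
\label{sec:disorder}

\subsection{Uniform single-site reduction}

We first show that a typical site moves as if its field were prescribed in advance. This must hold even when $K$, $F$, and the initial state depend on $\Wt$.

Let $G(\theta,z,F)$ be a bounded Lipschitz function of a path on $S^1$ (uniform distance), a field (norm of $\cH$), and an admissible drive ($C^1$ norm on $[0,T]\times S^1$). Assume that $G$ vanishes when $\|z\|$ is large. Let $\bar G_j(z)$ be its mean under~\eqref{eq:site} with data $\omega_j,F_j,\theta_j(0)$ and nonrandom field $z$. For the network, put
\begin{equation}
\Xi=\frac1N\sum_j\big[G(\theta_j,z_j,F_j)-\bar G_j(z_j)\big].
\end{equation}

\begin{proposition}
\label{prop:reduction}
Fix $g\ge0$, an integer $T$, a function $G$ as above, and $\eta>0$. There is $\varepsilon>0$ such that w.h.p.\ $\E|\Xi|\le\eta$ for all $\varepsilon$-admissible $(K,F)$ and all initial states.
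\end{proposition}

\begin{proof}
Constants may depend on $T$ and $G$. Substituting the solution of~\eqref{eq:site} into $G-\bar G_j$ gives a bounded function $\gamma_j(z,B)$ with mean zero in $B$. By Gronwall's inequality it is Lipschitz in $z$, $F_j$, and $\theta_j(0)$, uniformly in $B$ and $\omega_j$. So is $\bar G_j$.

\emph{Step 1: a sampled network.}
Let $h=1/d$ with $d$ an integer. In the sampled network, $z_j(t)$ is replaced by $\hat z_j(t)$, the first $d$ coordinates of $z_j(h\lfloor t/h\rfloor)$. One run applies $W$ to $m=Td^2$ vectors $w_1,\dots,w_m\in\mathbb R^N$ of length at most $C\sqrt N$. Each vector is determined by the noise and the earlier products. Let $\hat\Xi$ be $\Xi$ with $\hat z$ in place of $z$, and call a path \emph{bad} if $|\hat\Xi|>\eta$. In the sampled network, $\hat\Xi=N^{-1}\sum_j\gamma_j(\hat z_j,B_j)$.

Fix $K$, $F$, and the initial state, independent of $\Wt$. Perform $n=\lfloor\nu N\rfloor$ runs with the same $\Wt$ and independent noises, where $\nu<1/m$. Orthonormalize all the vectors in the order in which they occur, choosing any new orthogonal direction when a vector is linearly dependent on earlier ones. This gives $e_1,e_2,\dots$. Given all the noises, each $e_l$ is determined by $\Wt e_1,\dots,\Wt e_{l-1}$. By rotation invariance, the $\xi_l=\sqrt N\,\Wt e_l$ are independent standard Gaussian vectors, independent of the noises.

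Condition on the earlier runs, and let $P$ project onto their vectors $e_l$. Numbering the new vectors from one, the current run has
\begin{equation}
Ww_i=(K+g\Wt P)w_i+g\sum_{l\le i}S_{il}\,\xi_l,\qquad|S_{il}|\le C .
\end{equation}
We may discard the event that $\Wt$ has norm above $3$ on the span revealed so far. Then $|\xi_l|\le3\sqrt N$ and $|K+g\Wt P|_2\le\varepsilon+3g\sqrt{m\nu}$.

Sudakov's inequality~\cite{Vershynin} covers the image of the ball of radius $C\sqrt N$ under a matrix $X$ by $\exp(CN|X|_2^2/\varsigma^2)$ balls of radius $\varsigma\sqrt N$. Round each $(K+g\Wt P)w_i$ to the center of such a ball, and each $S_{il}$ to a grid of mesh $\varsigma$. For $\varsigma=\varsigma(h,\eta)$ small, this changes $N^{-1}\sum_j\gamma_j$ by at most $\eta/2$.

For each fixed outcome of the rounding, the rounded fields depend only on the $\xi_l$, so they are independent of the current noise. By Hoeffding's inequality, the corresponding average exceeds $\eta/2$ in modulus with probability at most $2e^{-3aN}$, where $a>0$ \emph{does not depend on $h$}. If $\nu$ and $\varepsilon$ are small in terms of $h$ and $\eta$, there are at most $e^{aN}/2$ outcomes for large $N$. Each run is thus bad with conditional probability at most $e^{-2aN}$.

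Let $\hat\PP$ be the law of one sampled run at fixed $\Wt$. We have shown that the $\Wt$-average of $1_{\|\Wt\|\le3}\,\hat\PP(\text{bad})^n$ is at most $e^{-2anN}$. By Markov's inequality,
\begin{equation}
\label{eq:bad}
\hat\PP(\text{bad})\le e^{-aN}
\end{equation}
for all $\Wt$ of norm at most $3$ outside a set of probability $e^{-anN}$.

\emph{Step 2: a net of data.}
Discarding the singular values of an admissible $K$ below $h/4$ leaves a matrix of rank at most $16\varepsilon^2N/h^2$. Hence the admissible data have an $h$-net of size $\exp[C_h(\varepsilon^2N^2+N)]$, in operator norm for $K$, in $C^1$ for each $F_j$, and in each initial phase. For $\varepsilon$ small this is below $e^{anN/2}$. So w.h.p.~\eqref{eq:bad} holds at every point of the net.

\emph{Step 3: the true network.}
Given arbitrary data, take a nearest point of the net. Translate the true path by a constant vector so that it starts from the initial state of that point. By~\eqref{eq:bounds}--\eqref{eq:modulus}, the mean squared difference between its drift and the sampled drift is $o_h(1)N$, where $o_h(1)\to0$ uniformly as $h\to0$. Its relative entropy with respect to $\hat\PP$ is therefore $o_h(1)N$. By~\eqref{eq:ent} and~\eqref{eq:bad}, the translated path is bad with probability at most $(o_h(1)+N^{-1})/a$.

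The Lipschitz bounds show that $\hat\Xi$, evaluated on the translated path with the data of the net point, differs from $\Xi$ by $o_h(1)$ in mean. Choosing $h$ small gives $\E|\Xi|\le2\eta$, and $\eta$ was arbitrary.
\end{proof}

\subsection{Gaussian average in the tangent equation}

Fix $T$ and a number $\mathsf k\ge1$. A \emph{family} is a nonrandom block-diagonal operator $\bR=\bigoplus_jR_j$ on $\cH^N$ whose kernels $R_j(t,s)$ vanish for $s>t$ and have Hilbert--Schmidt norm at most $\mathsf k$ at each $(t,s)$. Let $\Wt$ act on the site index, and define
\begin{align}
\mathcal G&=\bR(1-\Wt\bR)^{-1},&\Phi(\bR)&=\frac1{2N}\log\det(1+\mathcal X^*\mathcal X),\nonumber\\
\mathcal X&=\Pout\mathcal G\Pin,&\mathcal D_V(\bR)&=\frac1N\sum_j\log\det(1+U_VR_jVR_j^*)-\Tr U_VV .
\end{align}
The Volterra series gives $\|(1-\Wt\bR)^{-1}\|\le e^{3\mathsf kT}$, so $|\mathcal G|_2\le\mathsf b:=\mathsf kTe^{3\mathsf kT}$. By the resolvent identity, $\Phi$ is Lipschitz for $|\cdot|_2$, both in $\bR$ and in the $N\times N$ matrix $\Wt$ on $\{\|\Wt\|\le3\}$. The constants depend only on $\mathsf k$ and $T$.

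Put $V_0=\Pin+\mathsf b^{-2}$. We use only operators $V$ with
\begin{equation}
\label{eq:Vclass}
V_0\preceq V\preceq30\,\mathsf b^2,\qquad\|\Pout V\Pout\|\le40T .
\end{equation}
For these $\|U_V\|\le T\mathsf b^2$. So $\mathcal D_V$ is also Lipschitz in $\bR$, with a constant depending only on $\mathsf k$ and $T$.

For $h=1/d$, let $\cH_h$ be the finite-dimensional space of step functions of mesh $h$ with values in the first $d$ coordinates. A family is \emph{discrete} if each $R_j$ maps $\cH_h$ to itself, vanishes on $\cH_h^\perp$, and is strictly lower triangular in the time cells.

\begin{proposition}
\label{prop:gauss}
Fix a large $T$, together with $\mathsf k$, $h$, and a number $\mathsf a\le T$. There is a finite set $\mathcal V$ of operators obeying~\eqref{eq:Vclass}, independent of $N$, such that w.h.p.\ every discrete family satisfies
\begin{equation}
\min_{V\in\mathcal V}\mathcal D_V(\bR)\ge\mathsf a\quad\Longrightarrow\quad\Phi(\bR)\ge\mathsf a/2-3 .
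\end{equation}
\end{proposition}

\begin{proof}
First fix one discrete family. Let $\xi,\xi'$ be independent standard Gaussian vectors in $\cH_h^N$, and solve
\[
f=\Wt y+\Pin\xi+\mathsf b^{-1}\xi',\qquad y=\bR f .
\]
Let $\mathcal B$ be the event that $\|y\|^2\le8\mathsf b^2N$ and $\|\Pout y\|^2\le12TN$. We estimate its probability in two ways.

Fix $\Wt$ with $\|\Wt\|\le3$ and $\Phi\le T$. Tilt the law of $\xi$ by the probability density $\exp(N\Phi-\|\mathcal X\xi\|^2/2)$. The tilted covariance is $(1+\mathcal X^*\mathcal X)^{-1}$. The tilted means of $\|y\|^2$ and $\|\Pout y\|^2$ are at most $2\mathsf b^2N$ and $2N\Phi+N\le3TN$. So $\mathcal B$ has tilted probability at least $\frac12$, and
\begin{equation}
\label{eq:lower}
\operatorname{Prob}(\mathcal B\,|\,\Wt)\ge\tfrac12e^{-N\Phi}.
\end{equation}

Now average over $\Wt$ without restriction. Let $\varphi_\Sigma$ be the centered Gaussian density on $\cH_h$ with covariance $\Sigma$. Since $\det(1-\Wt\bR)=1$, the density of $f$ given $\Wt$ is $\prod_j\varphi_{V_0}(f_j-\sum_k\Wt_{jk}y_k)$. The rows of $\Wt$ are independent, so the averaged density is exactly
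\[
\prod_j\varphi_\Sigma(f_j),\qquad\Sigma=V_0+\frac1N\sum_ky_k\otimes y_k .
\]
On $\mathcal B$, the matrix $\Sigma$ lies in a compact set of positive definite matrices that does not depend on $N$ or $\bR$. Take a finite set $\mathcal V$ such that each such $\Sigma$ has some $V\in\mathcal V$ with $\Sigma\preceq V\preceq e^{1/\dim\cH_h}\Sigma$. Extended by $V_0$ on $\cH_h^\perp$, these operators obey~\eqref{eq:Vclass}. For this $V$ we have $\varphi_\Sigma\le e^{1/2}\varphi_V$ and $\sum_j\langle y_j,U_Vy_j\rangle\le N\Tr U_VV$. Therefore
\begin{equation}
\label{eq:upper}
\operatorname{Prob}(\mathcal B)\le\sum_{V\in\mathcal V}e^{\frac N2(1+\Tr U_VV)}\prod_j\int e^{-\frac12\langle R_jf_j,U_VR_jf_j\rangle}\varphi_V(f_j)\,df_j
=\sum_{V\in\mathcal V}e^{\frac N2(1-\mathcal D_V(\bR))}.
\end{equation}
Suppose $\min_V\mathcal D_V(\bR)\ge\mathsf a$. By~\eqref{eq:lower} and~\eqref{eq:upper}, the event $\{\|\Wt\|\le3,\ \Phi\le\mathsf a/2-1\}$ has probability at most $2|\mathcal V|e^{-N/2}$.

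As a function of the standard Gaussian matrix $\sqrt N\,\Wt$, restricted to $\|\Wt\|\le3$, $\Phi$ has Euclidean Lipschitz constant $O(1/N)$. Gaussian concentration~\cite{Vershynin}, applied to a Lipschitz extension, shows that $\{\|\Wt\|\le3,\ \Phi\le\mathsf a/2-2\}$ has probability at most $e^{-c'N^2}$ for large $N$. The discrete families with $\min_V\mathcal D_V\ge\mathsf a$ have nets of size $e^{O(N)}$ at any fixed precision. A union bound and the Lipschitz dependence on $\bR$ finish the proof.
\end{proof}

\subsection{Growth over a finite time}

\begin{proposition}
\label{prop:finite}
Let $g>0$ and $\kappa_0=\kappa/3$. There is $T_0$ such that for every integer $T\ge T_0$ and every $\eta>0$ there is $\varepsilon>0$ with the following property. W.h.p., for all $\varepsilon$-admissible $(K,F)$ and all initial states,
\[
\PP\big(\cS(M(T,0))\ge\kappa_0T\big)\ge1-\eta .
\]
\end{proposition}

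\begin{proof}
Let $\vartheta$ decrease linearly from $1$ to $0$ on $[\mathsf z,\mathsf z+1]$ and be constant on either side. Put $\vartheta_j=\vartheta(\|z_j\|_\cH)$ and
\[
A'_{jk}=a_j\delta_{jk}+g\Wt_{jk}\,\vartheta_k\,p(\theta_j)\cdot q'(\theta_k).
\]
At most $CTN/\mathsf z^2$ sites have $\vartheta_j<1$, so $|A-A'|_1\le C(\varepsilon+T/\mathsf z^2)$. We may assume that $C_0$ also bounds $|A'|_2$. Take $\mathsf z$ large and $\varepsilon$ small, in terms of $T$. Then at least $3N/4$ sites have $\vartheta_j=1$, and Lemma~\ref{lem:linear}(b) gives $\cS(M(T,0))\ge\cS(M'(T,0))-1$.

Let $R_j$ be $\vartheta_j$ times the response~\eqref{eq:R} along the actual path and field of site $j$. For each noise path these operators form a family $\bR$, with $\mathsf k$ depending on $T$ and $\mathsf z$. The operator $\mathcal X$ takes an input $f$ on $[0,L+1]$, solves $\dot v=A'v+(p(\theta_j)\cdot f_j)_j$ from $v(0)=0$, and returns $(g\vartheta_jq'(\theta_j)v_j)_j$ on $[T-L,T]$. It thus factors through $M'(T-L,L+1)$ and has rank at most $N$. By Lemma~\ref{lem:linear}(a) and (c),
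\begin{equation}
\label{eq:PhiS}
\Phi(\bR)\le\cS(\mathcal X)+1\le\cS(M(T,0))+C,
\end{equation}
where $C$ does not depend on $T$.

Form a discrete family $\hat\bR$ by compressing each $R_j$ to $\cH_h$ and deleting the diagonal time cells. By~\eqref{eq:modulus}, $\E|\bR-\hat\bR|_2\to0$ uniformly as $h\to0$. The Lipschitz constants of $\Phi$ and $\mathcal D_V$ do not depend on $h$. We can therefore fix $h$ so that, with probability at least $1-\eta/2$, passing from $\bR$ to $\hat\bR$ changes $\Phi$ and all $\mathcal D_V$ by at most $1$.

Take $\mathcal V$ from Proposition~\ref{prop:gauss} with $\mathsf a=\kappa T-2$. For each $V\in\mathcal V$, the quantity $\log\det(1+U_VR_jVR_j^*)$ is a function $G(\theta_j,z_j,F_j)$ of the kind allowed in Proposition~\ref{prop:reduction}. Proposition~\ref{prop:det} gives $N^{-1}\sum_j\bar G_j(z_j)-\Tr U_VV\ge\kappa T$, whatever the realized fields are. So for $\varepsilon$ small, $\min_{V\in\mathcal V}\mathcal D_V(\bR)\ge\kappa T-1$ with probability at least $1-\eta/2$.

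Proposition~\ref{prop:gauss} holds for all discrete families at once, so it applies to $\hat\bR$ even though $\hat\bR$ depends on $\Wt$. With probability at least $1-\eta$ we obtain $\Phi(\bR)\ge\kappa T/2-5$. Now use~\eqref{eq:PhiS}.
\end{proof}

\section{From Finite Times to Lyapunov Exponents}
\label{sec:infinite}

\subsection{Transversality}

Directions expanded in one time block might be contracted in the next. The following result shows that a short stretch of noise prevents this. The Hessian-type condition in (H1) enters through a second difference in the paths of two groups of sites.

\begin{proposition}
\label{prop:trans}
Let $g>0$. For every $\eta\in(0,1)$ there is $x>0$ such that w.h.p.\ the following holds for all $x$-admissible $(K,F)$, all initial states, and all $k\le N$. Let $Q,Q'$ be $N\times k$ matrices with orthonormal columns, where $Q$ is nonrandom and $Q'$ is a function of the path after time $2$. Then the expected number of singular values of
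\[
Z=Q'^{\,T}M(2,0)\,Q
\]
that are at most $x$ does not exceed $\eta N$.
\end{proposition}

\begin{proof}
W.h.p.\ $\|\Wt\|\le3$ and, for all $y>0$, the fraction of entries with $\sqrt N|\Wt_{ab}|\le y$ is at most $y+N^{-1/4}$. We prove the claim for all such $\Wt$ and all $N\ge1/x$. If it fails, there is a sequence of counterexamples with $x\to0$ and $N\to\infty$. Limits are taken along this sequence, in probability for random quantities. Constants may depend on $\eta$.

For random matrices, write $X=O_*(t)$ if $s_{\lceil\rho N\rceil}(X)/t$ is bounded in probability for every $\rho>0$. Write $X=o_*(t)$ if these ratios tend to zero. The singular-value inequalities give the usual rules for sums and products. A bound on $\cS(X/t)$ implies $X=O_*(t)$. In particular, propagators over bounded times and their inverses are $O_*(1)$.

\emph{Step 1: a gap.}
The number of disjoint intervals of the form $(\delta^3,\delta^{1/4}]$ that fit inside $(x,1/\log(1/x))$ tends to infinity. So we can choose $\delta\to0$, with $\delta^3\ge x$, such that the expected number of singular values of $Z$ in $(\delta^3,\delta^{1/4}]$ is $o(N)$.

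Let $P$ and $P'$ project onto the right and left singular vectors of $Z$ with singular value at most $\delta^{1/4}$. They have equal rank, and this rank is at least $\eta N/2$ with probability at least $\eta/2$.

\emph{Step 2: resampling.}
Call a site \emph{moderate} if $|z_a(1)|\le C_\eta$, with $C_\eta$ so large that at most $\eta N/16$ sites are not moderate. Independently of everything else, give each site label $1$ with probability $\eta/8$, label $2$ with probability $\eta/8$, and otherwise no label. Let $\mathcal I$ and $\mathcal J$ be the moderate sites with labels $1$ and $2$.

For $a\in\mathcal I\cup\mathcal J$, let the \emph{bridge} $\xi_a$ be the lifted path on $[1,1+\delta]$ minus its linear interpolation. Let $\mathcal F$ be generated by the labels and by all path data except these bridges.

Compare the process with one modified on $[1,1+\delta]$ as follows. Sites in $\mathcal I\cup\mathcal J$ keep the drift they had at time $1$, and the other sites see them frozen at their positions at time $1$. In the modified process the $\xi_a$ are independent Brownian bridges given $\mathcal F$. By moderateness, \eqref{eq:lip}, and~\eqref{eq:modulus}, the true process has relative entropy $o(\delta N)$ with respect to the modified one. By the chain rule, the same bound holds for the mean relative entropy of the conditional laws of the bridges.

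Talagrand's inequality~\cite{Talagrand,FU} couples any law to a Gaussian law with mean squared Cameron--Martin distance at most twice the relative entropy. Here the squared uniform norm of a bridge is at most $2D\delta$ times its squared Cameron--Martin norm. Thus the conditional law of the true bridges can be coupled to Brownian bridges so that the squared uniform distances sum to $o(\delta^2N)$ in mean.

Take two new independent families $\xi^0,\xi^1$ of Brownian bridges. Let $\theta^{\mu\nu}$ be the path with bridges $\xi^\mu$ on $\mathcal I$ and $\xi^\nu$ on $\mathcal J$. Use the coupling to attach to each $\theta^{\mu\nu}$ a path $\tilde\theta^{\mu\nu}$ that has the true conditional law given $\mathcal F$. Then
\begin{equation}
\label{eq:close}
\sup_t\mathsf d(\tilde\theta^{\mu\nu},\theta^{\mu\nu})=o(\delta),\qquad\sup_t\mathsf d(\theta^{\mu\nu},\theta)=O(\delta^{1/2}).
\end{equation}
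Let $M_\delta$, $M^{\mu\nu}$, and $\tilde M^{\mu\nu}$ be the propagators over $[1,1+\delta]$ along $\theta$, $\theta^{\mu\nu}$, and $\tilde\theta^{\mu\nu}$. By~\eqref{eq:lip} and Lemma~\ref{lem:linear}(b),
\begin{equation}
\label{eq:Mclose}
\tilde M^{\mu\nu}-M^{\mu\nu}=o_*(\delta^2),\qquad\tilde M^{\mu\nu}-M_\delta=O_*(\delta^{3/2}).
\end{equation}

\emph{Step 3: the small singular values stay small.}
Let $\tilde Z$ be $Z$ evaluated on one of the paths $\tilde\theta^{\mu\nu}$. It has the law of $Z$, so it has the same gap. The matrix $Z_0=Z(1-P)$ has some rank $r$, and its nonzero singular values exceed $\delta^{1/4}$. By the gap for $Z$ and~\eqref{eq:Mclose},
\[
\tilde Z=Z_0+\Delta+(\text{a matrix of rank }o(N)),\qquad\|\Delta\|\le\delta^{5/4}.
\]
So $\tilde Z$ has at most $r+o(N)$ singular values above $\delta^{1/4}$. By its gap it has at most $r+o(N)$ above $\delta^3$, and so does $Z_0+\Delta$.

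Write $Z_0+\Delta$ in blocks adapted to $P'$ and $P$. Block elimination, by factors $1+O(\delta)$ on both sides, makes it block diagonal. One block has $r$ singular values, all above $\delta^{1/4}/2$. The other is the Schur complement $P'\Delta P+O(\delta^{9/4})$, which must therefore be $O_*(\delta^3)$. Hence $P'\tilde ZP=o_*(\delta^2)$.

Let $\mathcal E$ be the range of $M(1,0)QP$ and $\mathcal E'$ the range of $M(2,1+\delta)^TQ'P'$. Both have dimension equal to the rank of $P$. The inverses of the outer propagators are $O_*(1)$, so~\eqref{eq:Mclose} gives
\begin{equation}
\label{eq:vanish}
P_{\mathcal E'}M^{\mu\nu}P_{\mathcal E}=o_*(\delta^2)\qquad\text{for all }\mu,\nu,
\end{equation}
where $P_{\mathcal E}$ and $P_{\mathcal E'}$ are the orthogonal projections.

\emph{Step 4: the second difference.}
Let $A^{\mu\nu}$ be the Jacobian along $\theta^{\mu\nu}$, and put $A^\Delta=A^{\mu\nu}-A$. By Duhamel's formula, with all times in $[1,1+\delta]$,
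\[
M^{\mu\nu}-M_\delta-\int A^\Delta=\iint_{s'>s}M(1+\delta,s')A(s')A^\Delta(s)M^{\mu\nu}(s,1)+\iint_{s>s'}A^\Delta(s)A^{\mu\nu}(s')M^{\mu\nu}(s',1).
\]
Each double integral, divided by $\delta^{5/2}$, is the corner block of the propagator of a $3\times3$ block-triangular system. For the first, the diagonal blocks are $(A,0,A^{\mu\nu})$ and the blocks above them are $(A/\delta,A^\Delta/\delta^{3/2})$. For the second they are $(0,0,A^{\mu\nu})$ and $(A^\Delta/\delta^{3/2},A^{\mu\nu}/\delta)$. By~\eqref{eq:trace}, \eqref{eq:lip}, and~\eqref{eq:close}, both double integrals are $O_*(\delta^{5/2})$. The alternating sum of~\eqref{eq:vanish} now gives
\[
P_{\mathcal E'}\Big(\int\sum_{\mu,\nu}(-1)^{\mu+\nu}A^{\mu\nu}\,dt\Big)P_{\mathcal E}=o_*(\delta^2).
\]
By~\eqref{eq:A}, the middle matrix has nonzero entries only at positions $(a,b)$, $(b,a)$, $(a,a)$, and $(b,b)$ with $a\in\mathcal I$ and $b\in\mathcal J$. Let $\mathcal E_0$ consist of the vectors in $\mathcal E$ that vanish on $\mathcal I$. Let $\mathcal E_0'$ consist of the vectors in $\mathcal E'$ that vanish on $\mathcal J$. Restricting to these subspaces leaves only the entries $(a,b)$. Thus $Y_0:=P_{\mathcal E_0'}YP_{\mathcal E_0}=o_*(\delta^2)$, where $Y$ is supported on $\mathcal I\times\mathcal J$ and
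\[
Y_{ab}=W_{ab}\int_1^{1+\delta}\big[p(\theta_a^{11})-p(\theta_a^{00})\big]\cdot\big[q'(\theta_b^{11})-q'(\theta_b^{00})\big]dt .
\]
The integrand is $W\otimes1$ between two block-diagonal operators with blocks of size $O(|\xi^1-\xi^0|)$. H\"older's inequality for the norms $|\cdot|_r$ gives $\E|Y|_4^4\le C\delta^8$. Since $|Y_0|_2^2\le s_{\lceil\rho N\rceil}(Y_0)^2+\sqrt\rho\,|Y|_4^2$ for every $\rho>0$, the variables $|Y_0|_2^2/\delta^4$ tend to zero. They are also bounded in $L^2$. Hence
\begin{equation}
\label{eq:small}
\E|Y_0|_2^2=o(\delta^4).
\end{equation}

\emph{Step 5: a contradiction.}
Let $\E_\xi$ average over $\xi^0,\xi^1$ only. The subspaces $\mathcal E_0,\mathcal E_0'$ do not depend on these bridges. Exchanging $\xi^0_a$ with $\xi^1_a$ changes the sign of one row or one column of $Y$, so distinct entries of $Y$ are orthogonal under $\E_\xi$. With $\pi'_a$ and $\pi_b$ the diagonal entries of $P_{\mathcal E_0'}$ and $P_{\mathcal E_0}$,
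\begin{equation}
\label{eq:leverage}
\E_\xi|Y_0|_2^2=\frac1N\sum_{a\in\mathcal I,\,b\in\mathcal J}\pi_a'\,\pi_b\,\E_\xi Y_{ab}^2 .
\end{equation}
By~\eqref{eq:modulus}, all but $o(N)$ sites have lifted increment $o(1)$ over the window. For pairs of such sites, Taylor's formula and Brownian scaling give, with a constant $c_D>0$,
\[
\E_\xi Y_{ab}^2=W_{ab}^2\,\delta^4\big[c_D\,\Gamma_{ab}^2+o(1)\big],\qquad\Gamma_{ab}=\partial_x\partial_y^2\Gamma(\theta_a(1),\theta_b(1)).
\]

Suppose $\dim\mathcal E\ge\eta N/2$. With probability tending to one, $|\mathcal I|,|\mathcal J|\le\eta N/4$. Then $\sum_b\pi_b=\dim\mathcal E_0\ge\eta N/4$, so at least $\eta N/16$ moderate sites have $\pi_b\ge\eta/8$. These sites lie outside $\mathcal I$. Given the path and $\mathcal I$, they belong to $\mathcal J$ independently, each with probability at least $\eta/8$. The same argument applies to $\pi'$ with $\mathcal I$ and $\mathcal J$ exchanged. Hence, with probability at least $\eta/2-o(1)$, at least $(\eta^2N/256)^2$ pairs in $\mathcal I\times\mathcal J$ have $\pi'_a,\pi_b\ge\eta/8$.

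Few of these pairs can have $W_{ab}$ or $\Gamma_{ab}$ small. Since $|K|_2\to0$, the fraction of all pairs with $\sqrt N|W_{ab}|\le gy/2$ is at most $y+o(1)$. Comparison with free rotation at the frequencies $\omega_j$ shows that the law of $\theta(1)$ has relative entropy at most $CN$ with respect to the uniform law. By superadditivity over disjoint pairs of sites, the average two-site marginal has relative entropy at most $C$. By~\eqref{eq:ent} and (H1), the expected fraction of pairs $a\ne b$ with $|\Gamma_{ab}|\le y$ tends to zero with $y$, uniformly in $N$.

Fix $y$ small. With probability bounded away from zero, $cN^2$ terms of the sum in~\eqref{eq:leverage} are then at least $c\,\delta^4/N$. Thus $\E|Y_0|_2^2\ge c\,\delta^4$, contradicting~\eqref{eq:small}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $\alpha\in(0,1)$ with $C_0\sqrt{2\alpha}\le\kappa_0/2$, and put $k=\lceil\alpha N\rceil$. Choose $\eta\le\alpha/8$ with $C_0\sqrt{2\eta}\le\kappa_0\alpha/20$. Take $x$ from Proposition~\ref{prop:trans}. Then take an integer $T\ge\max\{T_0,8\}$ with $x\ge e^{-\kappa_0T/4}$. Finally, take $\varepsilon\le x$ from Proposition~\ref{prop:finite}. We work on the event, of high probability, on which both propositions hold.

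Fix admissible data, an initial state, and an orthonormal $k$-frame $Q$. Let $Q'$ consist of the top $k$ right singular vectors of $M(T+2,2)$. Then
\[
s_i\big(M(T+2,0)Q\big)\ge s_k\big(M(T+2,2)\big)\,s_i(Z),\qquad1\le i\le k .
\]
By the Markov property, Proposition~\ref{prop:finite}, and Lemma~\ref{lem:linear}(a), the first factor is at least $e^{\kappa_0T/2}$ with probability at least $1-\eta$. Let $m$ be the number of singular values of $M(T+2,0)Q$ below $e^{\kappa_0T/4}$. Proposition~\ref{prop:trans} gives $\E m\le2\eta N$. By Lemma~\ref{lem:linear}(a), the product of these $m$ values is at least $e^{-C_0(T+2)\sqrt{mN}}$. Hence
\begin{equation}
\label{eq:drift}
\E\sum_{i\le k}\log s_i\big(M(T+2,0)Q\big)\ge(k-2\eta N)\frac{\kappa_0T}4-C_0(T+2)\sqrt{2\eta}\,N\ge\frac{\kappa_0k(T+2)}{10}.
\end{equation}

This bound is uniform in the initial state and the frame, and a time shift of $F$ is again admissible. It therefore applies conditionally in every block of length $T+2$. The logarithm of the volume of a transported $k$-frame has bounded increments over these blocks. By the strong law for martingale differences and~\eqref{eq:drift}, almost surely
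\[
\liminf_{t\to\infty}\cS(M(t,0))/t\ge\kappa_0\alpha/10 .
\]
The last statement of Lemma~\ref{lem:linear}(a) now gives the theorem.\qed

\section{Mean-Channel Limit}
\label{sec:mean}

The identity~\eqref{eq:degree} also bounds the expansion of a single oscillator from above. This gives the converse result.

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Fix an integer $T\ge2$. The second term of~\eqref{eq:A} has $|\cdot|_1\le C\varepsilon$. For small $\varepsilon$, Lemma~\ref{lem:linear}(b) gives
\[
\cS(M(T,0))\le1+\frac1N\sum_j\log^+\phi_j(T,0).
\]
Consider one site~\eqref{eq:site} with a prescribed field. Both $\log^+\phi(1,0)$ and the relative entropy $\mathsf e$ of $\theta(1)$ with respect to the uniform law are at most $C+C\int_0^1|z|^2$. If $\theta(1)$ were uniform, the mean of $1+\phi(T,1)$ would be $2$, by~\eqref{eq:degree}. The variational inequality for entropy therefore gives $\E\log(1+\phi(T,1))\le\mathsf e+\log2$. Hence
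\[
\E\log^+\phi(T,0)\le C+C\int_0^1|z|^2,
\]
with $C$ independent of $T$.

Apply Proposition~\ref{prop:reduction} to $G=\vartheta(\|z\|)\log^+\phi(T,0)$, with the cutoff $\vartheta$ used above. Since $g=0$, its conclusion does not involve $\Wt$ and holds for all large $N$. By~\eqref{eq:bounds}, the sites with $\vartheta_j<1$ contribute at most $CT^{3/2}/\mathsf z$ to the average, and we take $\mathsf z$ large. Thus $\E\,\cS(M(T,0))\le C$ for every initial state, once $\varepsilon$ is small in terms of $T$. Subadditivity of $\cS$ and the strong law for martingale differences give $\limsup_t\cS(M(t,0))/t\le C/T$. Choose $T\ge C/\eta$.
\end{proof}

\section{Examples and Relation to Earlier Work}
\label{sec:scope}

\subsection{Networks covered}

\emph{Phase-reduced neurons.} The mean channel $K_{jk}=J_0/N$ has $\|K\|=|J_0|$ and $|K|_2=|J_0|/\sqrt N$. Theorems~\ref{thm:main} and~\ref{thm:mean} therefore apply to the model of Ref.~\cite{Reddy} with $D>0$, any $J_0$, and any nonconstant finite Fourier fit to a phase response curve. For small $g$ the random channel can be absorbed into $K$, so the entropy per oscillator tends to zero with $g$.

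\emph{Pulse-coupled units.} Condition (H1) allows $\Gamma(x,y)$ to be the product of a response curve in $x$ and a pulse shape in $y$, both analytic and nonconstant. This covers Winfree networks. It also covers theta neurons with bounded excitabilities and additive phase noise, including excitable ones.

\emph{Structured and trained networks.} Admissible matrices include bounded spatial kernels $K_{jk}=\mathcal K(x_j,x_k)/N$ for large $N$. They include feedback loops of bounded gain and of rank at most $(\varepsilon/J)^2N$, trained on the given $\Wt$. They also include $K=\beta\Wt^T$ for small $|\beta|$, which makes the couplings weakly reciprocal. On the other hand, $K=-g\Wt$ has Frobenius norm of order $\sqrt N$, and by Theorem~\ref{thm:mean} it removes the extensive chaos.

\subsection{Earlier results and borrowed ideas}

The instability of disordered oscillator networks has been studied numerically~\cite{SR,LP,MW,LLS}. For rate networks, the full Lyapunov spectrum has been computed numerically~\cite{EWA} and recently by cavity calculations~\cite{Clark,WD}. Rigorous lower bounds on the top exponent are known for several systems with noise~\cite{BXY,BBP}. As in those works, we use the noise to keep expanding and contracting directions apart. We know of no published proof of extensive chaos for~\eqref{eq:model}.

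Several ingredients have precedents. Rare large expansions in noise-synchronized systems were described by Pikovsky~\cite{Pikovsky}. That fluctuations of single-unit expansion rates raise the exponents of a coupled system is known from Daido's coupling sensitivity~\cite{Daido84} and from the analysis of globally coupled units by Takeuchi \emph{et al.}~\cite{Takeuchi}. The Gaussian average in Proposition~\ref{prop:gauss} is of the kind used by Ben Arous and Guionnet~\cite{BAG}. The successive conditioning in Proposition~\ref{prop:reduction} is the technique of Bolthausen~\cite{Bolthausen}.

\section{Discussion}
\label{sec:discussion}

The geometry of the circle, which Ref.~\cite{Reddy} builds into the mean-field formalism, also determines the stability of the noisy network. An input can hold a rate unit in a region where all perturbations decay. By~\eqref{eq:degree}, a bounded input cannot do the same to a noisy phase. Lemma~\ref{lem:winding} shows that each earlier time window contributes a fixed amount to the mean-square response. Summing over enough windows overcomes any weakness of the random coupling.

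The results have clear limits. The constants $c$ and $\varepsilon$ are not optimized, and the required $N$ may be very large when the noise is weak or the locking strong. Stable behavior at moderate size is therefore not excluded. The proof needs independent additive noise at every site and a dense asymmetric Gaussian component in the couplings. It does not cover the noiseless or strongly reciprocal models simulated in Ref.~\cite{LP}, or the networks of fixed degree in Ref.~\cite{LLS}. For $D=0$, a natural first step would be to show that the self-generated field is unpredictable enough to replace the noise in Lemma~\ref{lem:winding}.

\begin{thebibliography}{99}
\bibitem{Kuramoto} Y. Kuramoto, in \emph{International Symposium on Mathematical Problems in Theoretical Physics}, Lecture Notes in Physics Vol.~39 (Springer, 1975), p.~420.
\bibitem{OA} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).
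\bibitem{MPR} E. Montbri\'o, D. Paz\'o, and A. Roxin, Phys. Rev. X \textbf{5}, 021028 (2015).
\bibitem{Daido92} H. Daido, Phys. Rev. Lett. \textbf{68}, 1073 (1992).
\bibitem{SR} J. C. Stiller and G. Radons, Phys. Rev. E \textbf{58}, 1789 (1998).
\bibitem{PE} A. Pr\"user and A. Engel, Phys. Rev. E \textbf{110}, 064214 (2024).
\bibitem{Reddy} K. Reddy, Compact dynamical mean-field theory of oscillator networks, arXiv:2603.09402 (2026).
\bibitem{LSY} K. K. Lin, E. Shea-Brown, and L.-S. Young, J. Nonlinear Sci. \textbf{19}, 497 (2009).
\bibitem{LP} I. Le\'on and D. Paz\'o, Chaos \textbf{35}, 073140 (2025).
\bibitem{MW} M. Monteforte and F. Wolf, Phys. Rev. Lett. \textbf{105}, 268104 (2010).
\bibitem{LLS} G. Lajoie, K. K. Lin, and E. Shea-Brown, Phys. Rev. E \textbf{87}, 052901 (2013).
\bibitem{SCS} H. Sompolinsky, A. Crisanti, and H.-J. Sommers, Phys. Rev. Lett. \textbf{61}, 259 (1988).
\bibitem{MSS} L. Molgedey, J. Schuchhardt, and H. G. Schuster, Phys. Rev. Lett. \textbf{69}, 3717 (1992).
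\bibitem{RAS} K. Rajan, L. F. Abbott, and H. Sompolinsky, Phys. Rev. E \textbf{82}, 011903 (2010).
\bibitem{SGH} J. Schuecker, S. Goedeke, and M. Helias, Phys. Rev. X \textbf{8}, 041029 (2018).
\bibitem{SA} D. Sussillo and L. F. Abbott, Neuron \textbf{63}, 544 (2009).
\bibitem{MO} F. Mastrogiuseppe and S. Ostojic, Neuron \textbf{99}, 609 (2018).
\bibitem{LY} F. Ledrappier and L.-S. Young, Probab. Theory Relat. Fields \textbf{80}, 217 (1988).
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{Talagrand} M. Talagrand, Geom. Funct. Anal. \textbf{6}, 587 (1996).
\bibitem{FU} D. Feyel and A. S. \"Ust\"unel, Probab. Theory Relat. Fields \textbf{128}, 347 (2004).
\bibitem{EWA} R. Engelken, F. Wolf, and L. F. Abbott, Phys. Rev. Research \textbf{5}, 043044 (2023).
\bibitem{Clark} D. G. Clark, Lyapunov spectrum of random neural networks, arXiv:2610.12426 (2026).
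\bibitem{WD} H. A. Wang and W. P. Dai, Full Lyapunov spectra of random neural networks, Part I, arXiv:2610.14922 (2026).
\bibitem{BXY} A. Blumenthal, J. Xue, and L.-S. Young, Ann. of Math. \textbf{185}, 285 (2017).
\bibitem{BBP} J. Bedrossian, A. Blumenthal, and S. Punshon-Smith, Invent. Math. \textbf{227}, 429 (2022).
\bibitem{Pikovsky} A. S. Pikovsky, Phys. Lett. A \textbf{165}, 33 (1992).
\bibitem{Daido84} H. Daido, Prog. Theor. Phys. \textbf{72}, 853 (1984).
\bibitem{Takeuchi} K. A. Takeuchi, H. Chat\'e, F. Ginelli, A. Politi, and A. Torcini, Phys. Rev. Lett. \textbf{107}, 124101 (2011).
\bibitem{BAG} G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields \textbf{102}, 455 (1995).
\bibitem{Bolthausen} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\end{thebibliography}

\end{document}
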